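# Minimax response prediction for sparse multilayer networks on unknown manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks on $n$ common nodes that follow the common subspace independent edge model with sparsity $\rho$, and whose score matrices lie on an unknown curve. Some networks carry responses, and $N$ auxiliary networks do not. Acharyya et al. showed that the prediction based on the true regressors can be approximated consistently, along suitable sequences, when degrees grow faster than $\log n$. We determine the minimax error of this approximation. If the networks jointly use the whole common subspace, the error has order $(n^2\rho)^{-1/2}+N^{-2}$ once the total degree $Nn\rho$ exceeds a constant, and it has constant order when $Nn\rho$ is below another constant. Without a rank condition the order is $(n^2\rho)^{-1/2}+(Nn\rho)^{-1/2}+N^{-2}$. Our algorithm needs only a subspace estimate that is correlated with the truth, because it estimates and removes the distortion caused by that estimate. We also give polynomial-time versions and an extension to flat manifolds of any dimension.

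## 1 Introduction

Many data sets in neuroscience and the social sciences consist of several networks on one set of nodes. The common subspace independent edge (COSIE) model [1] describes such data by a shared subspace and one small score matrix per network. Estimation and inference for these parameters are studied in [2, 3], and in [4] under subgaussian noise. For multilayer stochastic blockmodels, Lei and Lin [5] and Lei, Zhang and Zhu [6] show how sparse the layers can be if the communities are to be recovered.

Acharyya, Arroyo, Clayton, Zlatic, Park and Priebe [7] suppose that the score matrices lie on an unknown curve, and that a response depends linearly on the position along it. Their main result (Theorem 4 there) compares an isomap-based prediction $\tilde y_r$ with the prediction $\hat y_r$ computed from the true positions. It gives sequences of sample sizes and tuning parameters along which $|\tilde y_r-\hat y_r|\to0$ in probability. It requires degrees $\omega(\log n)$ in every layer and a fixed number of responses, and it gives no rate. Finite-sample behaviour and higher-dimensional manifolds are left open. Related convergence theorems treat a single random dot product graph [8, 9] and time series of networks [10]. We know of no earlier rate or lower bound for the problem of [7].

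In this article we find the minimax order of $\mathbb E|\tilde y_r-\hat y_r|$ for curves, with no logarithmic factors and for any number of responses. The orders below are capped at one.

| Score matrices | Total degree | Minimax error |
|---|---|---|
| jointly of full rank | $Nn\rho\ge C_0$ | $(n^2\rho)^{-1/2}+N^{-2}$ |
| jointly of full rank | $Nn\rho\le c_0$ | $1$ |
| no rank condition | any | $(n^2\rho)^{-1/2}+(Nn\rho)^{-1/2}+N^{-2}$ |

Each network therefore needs only a diverging number of edges, however slowly that number diverges. The term $(n^2\rho)^{-1/2}$ would be present even if the subspace and the curve were known. It is attained at bounded total degree, where a positive fraction of the nodes has no edge in any auxiliary network. A precedent is the theorem of Mossel, Neeman and Sly [11] that the two parameters of a symmetric blockmodel can be estimated at bounded degree above a threshold. Here we recover the geometry of an unknown curve of networks, at the optimal rate.

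Section 2 contains definitions, Section 3 the model and the algorithms, and Section 4 the results. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Important definitions and results

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Other notation is collected in Section 6.1.

### 2.1 Preliminaries on COSIE random graphs

**Definition 1** ([1, 7]). Let $V\in\mathbb R^{n\times d}$ have orthonormal columns, let the $R^{(k)}$ be symmetric $d\times d$ matrices, and let $0<\rho\le1$. Symmetric adjacency matrices $A^{(k)}$ with zero diagonal follow the COSIE model if the entries $A^{(k)}_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho(VR^{(k)}V^T)_{ij}$. The scaled score matrices are $Q_k=R^{(k)}/n$.

### 2.2 Manifold learning by penalized shortest paths

**Definition 2.** Let $K\ge1$. A $C^2$ map $\varphi$ from $\Omega\subset\mathbb R^p$ to a Euclidean space is *$K$-regular* if $\Omega$ is compact and convex, contains a ball of radius $1/K$, has diameter at most $K$, and
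$$\varphi'(t)^T\varphi'(t)=I_p,\quad \|\varphi(t)\|\le K,\quad\|\varphi''(t)\|\le K,\quad \|t-u\|\le K\|\varphi(t)-\varphi(u)\|$$
for all $t,u\in\Omega$.

For $p=1$ this is a unit-speed curve of bounded curvature that does not come close to intersecting itself.

Isomap [12] measures distances by shortest paths in a neighbourhood graph. We use the complete graph and penalize long edges.

**Definition 3.** Given $\Lambda>0$ and a finite set of points called *landmarks*, let
$$d_\Lambda(x,x')=\min\sum_{j=1}^m\big(\|x_j-x_{j-1}\|+\Lambda\|x_j-x_{j-1}\|^3\big).$$
The minimum is over chains $x=x_0,\dots,x_m=x'$ whose interior points are landmarks.

The cubic term offsets the third-order difference between an arc and its chord, which is the basis of the analysis of isomap in [13]. Powers of edge lengths have been used before to define density-based distances [14].

## 3 Model and Methodology

We observe labeled networks $k\in[s]$, a target network $r=s+1$, and $N$ auxiliary networks indexed by a set $\mathcal A$. Given regressors $t_k\in\Omega\subset\mathbb R^p$, they follow the COSIE model with $Q_k=\psi(t_k)$. The matrix $V$, the set $\Omega$, the map $\psi$ and the regressors are unknown. The responses are
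$$y_k=\alpha+\beta^Tt_k+\epsilon_k,\qquad k\in[s],$$
where the $\epsilon_k$ are i.i.d. $N(0,\sigma_\epsilon^2)$ and independent of everything else, and $\|\beta\|,\sigma_\epsilon\le K$. Let $\hat y_r$ be the least squares prediction at $t_r$ from $(t_k,y_k)_{k\le s}$. We take $n\ge2d$, $N\ge8$ and $s\ge p+1$.

**Assumption 1.** Every row of $V$ has squared norm at most $K/n$.

This is implied by the delocalization assumption of [7].

**Assumption 2.** The map $\psi$ is $K$-regular.

**Assumption 3.** The points $t_1,\dots,t_s,t_r$ are deterministic, and $s^{-1}\sum_{k\le s}(t_k-\bar t)(t_k-\bar t)^T\succeq I_p/K$. The auxiliary regressors are independent, and for all $t\in\Omega$ and $0<u\le\operatorname{diam}\Omega$,
$$\mathbb E\,\#\{k\in\mathcal A:\|t_k-t\|\le u\}\ge Nu^p/K-1 .$$

The last condition quantifies the covering condition used in [7]. It allows regular grids, and also i.i.d. samples from a density bounded below.

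**Assumption 4.** $N^{-1}\sum_{k\in\mathcal A}\mathbb EQ_k^2\succeq I_d/K$.

Every $Q_k$ may be singular. For a fixed $\psi$ and an i.i.d. design as above, Assumption 4 holds for some $K$ once the common kernel of the matrices $\psi(t)$ is removed.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3, and let $\mathcal P^+$ be the subclass that also satisfies Assumption 4. Put
$$\delta=(n^2\rho)^{-1/2},\qquad \tau=(Nn\rho)^{-1/2},\qquad X_k=A^{(k)}/(n\rho).$$
All constants $c,C,c_0,C_0,C_1,\Lambda$, and those implicit in $\asymp$, depend only on $(d,p,K)$. The algorithms use $d,p,K$ and $\rho$. Remark 1 removes the need to know $\rho$.

We assign each auxiliary network, independently and uniformly, to one of five folds $F_0,\dots,F_4$. Fold $F_0$ is used only in Remark 1. Fold $F_1$ provides a rough estimate $U$ of the subspace, which we call the pilot.

**Algorithm 1** (Pilot). Use one of the following two methods.

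- *Least squares.* Consider the tuples $(WB_kW^T)_{k\in F_1}$ in which $W\in\mathbb R^{n\times d}$ has orthonormal columns and satisfies Assumption 1, and each $B_k$ is symmetric with $\|B_k\|\le K$. Fix a maximal $C_1\delta\sqrt{n+N}$-separated subset of them, with $C_1$ large. Find its element nearest to $(X_k)_{k\in F_1}$, and return that element's factor $W$ as $U$.
- *Convex, of order $q\in\{1,2\}$.* Let $\hat W=N^{-1}\sum_{k\in F_1}\operatorname{off}(X_k^q)$. Let $\tilde W$ be its Frobenius projection onto
$$\mathcal C=\{W_1-W_2:\ W_a\succeq0,\ \max_i(W_a)_{ii}\le K^3/n\}.$$
Take the $d$ leading singular vectors of $\tilde W$, set to zero every row of squared norm above $16dK/n$, and return the result as $U$.

The convex pilots take polynomial time. They combine the approach of Guédon and Vershynin [15] with the diagonal deletion of [5].

Write $M=V^TU$. The matrix $U^TX_kU$ estimates $M^TQ_kM$. If $U$ is inconsistent, $M$ need not be nearly orthogonal, and then arc length is distorted by an amount that does not vanish. Step 2 below estimates $G=(M^TM)^{-1}$, and Step 3 uses it to undo the distortion.

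**Algorithm 2** (Prediction).

1. Compute a pilot $U$ and put $S_k=U^TX_kU$.
2. For $a=2,3$ put $Y_a=N^{-1}\sum_{k\in F_a}X_kUS_k$, and compute
$$\tilde G=(Y_2^TU)^{-1}\,Y_2^TY_3\,(U^TY_3)^{-1}.$$
Obtain $\hat G$ by symmetrizing $\tilde G$ and clipping its eigenvalues to $[1,4]$. If an inverse does not exist, put $\hat G=I_d$.
3. Let $Z_k$ be the projection of $\hat G^{1/2}S_k\hat G^{1/2}$ onto the centred ball of radius $2K$.
4. Let $J=\min(N,\delta^{-1/2})$ if $p=1$, and $J=\min(N,\delta^{-2p})$ if $p\ge2$. Put each $k\in F_4$ into a set $\mathcal L$ independently with probability $J/N$. With landmarks $(Z_k)_{k\in\mathcal L}$ and a large constant $\Lambda$, compute $D_{ab}=d_\Lambda(Z_a,Z_b)$ for $a\le s+1$ and $b\le s$.
5. Put $\hat\Gamma_{ab}=-\frac12(D^2_{ab}-D^2_{a\cdot}-D^2_{\cdot b}+D^2_{\cdot\cdot})$, where a dot denotes an average of the squared distances over $[s]$. Let $\hat\Gamma=(\hat\Gamma_{ab})_{a,b\le s}$ and $\hat\gamma=(\hat\Gamma_{rb})_{b\le s}$.
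6. With $\chi(x)=x/\max(x^2,K^{-2})$ applied to eigenvalues, return
$$\tilde y_r=\bar y+s^{-1}\hat\gamma^T\chi(\hat\Gamma/s)(y-\bar y\mathbf 1).$$

Steps 5 and 6 are a stabilized form of classical scaling followed by least squares. Step 2 follows the instrumental-variable principle that a product of independent replicates has no noise bias. Yan and Levin [16] use independent copies of a network to correct eigenvector estimates in a different problem.

## 4 Theoretical results

We treat in turn the pilot, the correction and the paths. Call $U$ *admissible* if $\|U\|_{\rm op}\le1$, its rows have squared norm at most $16dK/n$, and $\sigma_{\min}(V^TU)\ge1/2$. Put
$$\Theta(t)=V\psi(t)V^T,\qquad\Delta(t)=\Theta(t)-UU^T\Theta(t)UU^T.$$

**Proposition 1.** (a) On $\mathcal P$, the least squares pilot satisfies
$$\mathbb E\,N^{-1}\sum_{k\in F_1}\|\Delta(t_k)\|^2\le C(\delta^2+\tau^2).$$

(b) On $\mathcal P^+$, the pilot is admissible with probability at least $1-C(\delta+N^{-2})$ in each of these cases:

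- (i) $Nn\rho\ge C_0$, with the least squares pilot;
- (ii) $Nn\rho\ge C_0$ and $\sigma_{\min}(N^{-1}\sum_{k\in\mathcal A}\mathbb EQ_k)\ge1/K$, with the convex pilot of order 1;
- (iii) $\sqrt N\,n\rho\ge C_0$, with the convex pilot of order 2.

The next proposition is the central step. Any admissible pilot gives the score matrices at the rate that knowledge of $V$ would give.

**Proposition 2.** Consider a model in $\mathcal P$ with $\delta,\tau\le1$. Condition on the regressors, the folds, $\mathcal L$ and $U$. Suppose that $U$ is admissible and that $N^{-1}\sum_{k\in F_a}Q_k^2\succeq I_d/(10K)$ for $a=2,3$. Then $\mathbb E\|\hat G-G\|^2\le C\delta^2$. Moreover $O=MG^{1/2}$ is orthogonal, and the errors $\xi_k=Z_k-O^TQ_kO$ satisfy
$$\mathbb E\|\xi_k\|^2\le C\delta^2\quad(k\in[s+1]\cup\mathcal L),\qquad \mathbb E\max_{k\in\mathcal L}\|\xi_k\|\le C(\delta\sqrt\ell+\delta^2\ell),$$
where $\ell=\log(2+|\mathcal L|)$.

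The third proposition is deterministic. For curves it involves sums of errors in place of their maximum, which is why no logarithm is lost.

**Proposition 3.** Let $\varphi$ be $K$-regular, and let the landmarks $\varphi(t_k)+\xi_k$, $k\in\mathcal L$, have norm at most $K$. Put $g(t)=\min_{k\in\mathcal L}\|t-t_k\|$, with $g=\operatorname{diam}\Omega$ if $\mathcal L$ is empty. For a large enough constant $\Lambda$, the error
$$\mathcal E=\sup_{t,u\in\Omega}\big|d_\Lambda(\varphi(t),\varphi(u))-\|t-u\|\big|$$
satisfies the following bounds.

(a) If $p=1$, $0<h\le1$, and $\mathcal L_h$ indexes a maximal $h$-separated subset of $(t_k)_{k\in\mathcal L}$, then
$$\mathcal E\le C\Big(h^2+\int_\Omega g^2+\sum_{k\in\mathcal L}\|\xi_k\|^{3/2}+\frac1h\sum_{k\in\mathcal L_h}\|\xi_k\|^2\Big).$$

(b) For every $p$, $\mathcal E\le C(\sup g+\max_{k\in\mathcal L}\|\xi_k\|)$.

Together these propositions give finite-sample guarantees.

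**Theorem 1.** (a) On $\mathcal P^+$, in each of the cases (i)–(iii), Algorithm 2 satisfies
$$\mathbb E|\tilde y_r-\hat y_r|\le C\begin{cases}\delta+N^{-2},&p=1,\\ \delta\sqrt{\log(2+1/\delta)}+(\log N/N)^{1/p},&p\ge2.\end{cases}$$
In cases (ii) and (iii) it runs in polynomial time.

(b) On $\mathcal P$ with $p=1$, Algorithm 2 with the least squares pilot and with $\hat G$ replaced by $I_d$ satisfies
$$\mathbb E|\tilde y_r-\hat y_r|\le C(\delta+\tau+N^{-2}).$$

For curves, neither the rates nor the condition on $Nn\rho$ can be improved beyond constants. For a class $\mathcal Q$ let $\mathcal R(\mathcal Q)=\inf_{\tilde y_r}\sup_{\mathcal Q}\mathbb E|\tilde y_r-\hat y_r|$. The infimum is over all possibly randomized functions of the networks and responses.

**Theorem 2.** Let $p=1$ and $d\ge2$, and let $K$ exceed a constant depending on $d$. For all $n\ge2d$, $N\ge8$, $s\ge2$ and $0<\rho\le1$,
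$$\mathcal R(\mathcal P^+)\asymp\begin{cases}\min\Big\{1,\ \dfrac1{n\sqrt\rho}+\dfrac1{N^2}\Big\}&\text{if }Nn\rho\ge C_0,\\[2mm] 1&\text{if }Nn\rho\le c_0,\end{cases}$$
and
$$\mathcal R(\mathcal P)\asymp\min\Big\{1,\ \frac1{n\sqrt\rho}+\frac1{\sqrt{Nn\rho}}+\frac1{N^2}\Big\}.$$

The following consequence is immediate.

**Corollary 1.** In the setting of Theorem 2, take any sequence of values $(n,N,s,\rho)$. Then $\mathcal R(\mathcal P)\to0$ if and only if $n^2\rho$, $N$ and $Nn\rho$ all diverge. For $\mathcal R(\mathcal P^+)\to0$ it suffices that $n^2\rho$ and $N$ diverge and $Nn\rho\ge C_0$.

The regime of [7] has $N\to\infty$ and $n\rho/\log n\to\infty$, so every sequence in it is covered. For a much sparser example, take $\rho=n^{-3/2}$ and $N=\lceil C_0\sqrt n\rceil$. Each network then has $O(\sqrt n)$ expected edges, and the minimax error on $\mathcal P^+$ has order $n^{-1/4}$.

**Remark 1.** Theorem 1 remains true, with other constants, when $\rho$ is unknown. Run the algorithms with a larger $K$ and with
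$$\hat\rho=(Nn^2)^{-1}\sum_{k\in F_0}\sum_{i<j}A^{(k)}_{ij}$$
in place of $\rho$, returning $\bar y$ if $\hat\rho=0$.

**Remark 2.** Case (ii) includes all models whose score matrices are uniformly positive definite, such as those simulated in [7]. For curves in this case the minimax rate is attained in polynomial time at bounded total degree.

## 5 Discussion

Optimal response prediction does not call for an accurate estimate of the common subspace. A pilot with constant overlap suffices, because its effect on the score matrices is a $d\times d$ distortion that can be estimated at rate $\delta$. Without Assumption 4 the curve can oscillate with amplitude $\tau$ in a direction that cannot be detected. This changes its length by order $\tau$ and accounts for the additional term in Theorem 2.

Several questions remain.

- The constants $c_0$ and $C_0$ do not match.
- The least squares pilot is an exhaustive search. We have no polynomial-time substitute when the mean score matrix is singular and $\sqrt N n\rho$ is small. The low-degree results of [4, 6] suggest a computational barrier there, but we do not prove one for prediction.
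- The lower bound $N^{-2}$ uses a grid, so this term might be improvable for i.i.d. designs.
- For $p\ge2$ we prove only an upper bound.

## 6 Appendix

### 6.1 Notations

We write $[s]=\{1,\dots,s\}$, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_{\min}$ for the least singular value. For a tuple of matrices, $\|(H_k)\|^2=\sum_k\|H_k\|^2$. The matrix $\operatorname{off}(B)$ is $B$ with its diagonal set to zero, and $\|B\|_{\infty\to1}=\max_{x,x'\in\{\pm1\}^n}x^TBx'$. The *design* consists of the regressors, the folds and $\mathcal L$.

Besides the inequalities of Hoeffding, Chernoff and Bernstein, we use the following standard facts.

- **(F1)** If $W\succeq0$ has diagonal entries at most 1, then $|\langle B,W\rangle|\le2\|B\|_{\infty\to1}$ (Grothendieck's inequality; see [15]).
- **(F2)** For symmetric $B,B'$ and Lipschitz $f$, $\|f(B)-f(B')\|\le\operatorname{Lip}(f)\|B-B'\|$.
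- **(F3)** Independent centred random vectors satisfy $\mathbb E\|\sum W_e\|^4\le3(\sum\mathbb E\|W_e\|^2)^2+\sum\mathbb E\|W_e\|^4$.
- **(F4)** A function $\Phi$ of independent Bernoulli$(p_e)$ variables satisfies $\operatorname{Var}\Phi\le\sum_ep_e\,\mathbb E(\Phi|_{e=1}-\Phi|_{e=0})^2$ (Efron–Stein).
- **(F5)** If $B_l$ are independent $n\times n$ matrices and $b_l$ is the sum of the absolute entries of $B_l$, then $\mathbb E\|\sum(B_l-\mathbb EB_l)\|_{\infty\to1}\le C(n\sum\mathbb Eb_l^2)^{1/2}$. This is symmetrization followed by the maximal inequality for $4^n$ subgaussian variables.

### 6.2 Proofs

#### Basic estimates

We repeatedly use $1/n\le\delta$ and $\tau^2=n\delta^2/N$. The entries of $\Theta_k=\Theta(t_k)$ are at most $K^2/n$ in absolute value. Given the design, $X_k$ has mean $\bar X_k=\operatorname{off}(\Theta_k)$, and
$$\|\bar X_k-\Theta_k\|_{\rm op}\le K^2\delta.\tag{1}$$
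The upper-triangular entries of the matrices $E_k=X_k-\bar X_k$ are independent and centred. They have variance at most $K^2\delta^2$ and absolute value at most $n\delta^2$. Hence, for any fixed $H$,
$$\mathbb E\langle E_k,H\rangle^2\le C\delta^2\|H\|^2.\tag{2}$$
If fixed matrices $H_k$ have entries bounded by $C/n$, Bernstein's inequality gives
$$\mathbb P\Big(\sum_k\langle E_k,H_k\rangle\ge x\Big)\le\exp\Big(-\frac{cx^2}{\delta^2(\sum_k\|H_k\|^2+x)}\Big).\tag{3}$$

On $\mathcal P^+$, Hoeffding's inequality applied to each entry shows that, with probability at least $1-Ce^{-cN}$,
$$N^{-1}\sum_{k\in F_a}Q_k^2\succeq I_d/(10K),\qquad a=1,2,3.\tag{4}$$
In case (ii) the same argument gives $\sigma_{\min}(N^{-1}\sum_{k\in F_1}Q_k)\ge1/(10K)$, which we then include in (4).

Assumption 3 and independence give
$$\mathbb P(g(t)>u)\le\exp\Big(-\frac J{5N}\Big(\frac{Nu^p}K-1\Big)\Big)\le2e^{-cJu^p}.$$
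Let $\delta\le1$, so that $J\ge1$. We integrate this bound, using for the supremum a $J^{-1/p}$-net of $\Omega$ with at most $CJ$ points. This gives
$$\mathbb E|\mathcal L|\le J,\qquad \mathbb E\int_\Omega g^2\le CJ^{-2/p},\qquad\mathbb E\sup g\le C\Big(\frac{\log(2+J)}J\Big)^{1/p}.\tag{5}$$

#### Proof of Proposition 1

We condition on the design.

**Part (a).** We use the local entropy argument of [17]. Let $\varepsilon=C_1\delta\sqrt{n+N}$, and let $\Theta,X,E$ denote tuples indexed by $F_1$. Let $\hat\Theta$ be the selected element of the separated set, and let $\Theta^\circ$ be an element within $\varepsilon$ of $\Theta$. Put $H=\hat\Theta-\Theta^\circ$.

Each $H_k$ has rank at most $2d$. For large $C_1$, (1) therefore gives $|\langle\bar X-\Theta,H\rangle|\le K^2\delta\sqrt{2dN}\|H\|\le\varepsilon\|H\|$. Since $\hat\Theta$ is nearest to $X$,
$$\|H\|^2\le2\langle X-\Theta^\circ,H\rangle\le2\langle E,H\rangle+4\varepsilon\|H\|.$$
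So $\|H\|\ge8\varepsilon$ forces $\langle E,H\rangle\ge\|H\|^2/4$. For a fixed candidate $H$, this has probability at most $\exp(-c\|H\|^2/\delta^2)$ by (3).

A candidate with $\|H\|\le(j+1)\varepsilon$ has the form $(WB_kW^T)$, where $W$ has $2d$ orthonormal columns and $\|(B_k)\|\le(j+1)\varepsilon$. Discretize $W$ to precision $1/(10(j+1))$ and $(B_k)$ to precision $\varepsilon/10$. This covers these candidates by $(Cj)^{C(n+N)}$ balls of radius $3\varepsilon/10$, and each ball contains at most one candidate. For $j\ge8$ and large $C_1$,
$$\mathbb P(\|H\|\ge j\varepsilon)\le\sum_{i\ge j}(Ci)^{C(n+N)}e^{-cC_1^2i^2(n+N)}\le e^{-j^2(n+N)}.\tag{6}$$
The matrix $UU^T\Theta_kUU^T$ is the nearest one to $\Theta_k$ of the form $UBU^T$. Thus $\sum_{F_1}\|\Delta(t_k)\|^2\le(\|H\|+\varepsilon)^2$. Since $\varepsilon^2/N=C_1^2(\tau^2+\delta^2)$, part (a) follows.

For part (b) we may assume that (4) holds, that $\delta$ is small, and that $N$ is large. Then $n\ge1/\delta$ is also large.

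**Case (i).** Since $\|M\|_{\rm op}\le1$,
$$\|\Delta(t_k)\|^2=\|Q_k\|^2-\|M^TQ_kM\|^2\ge\operatorname{tr}\big((I-MM^T)Q_k^2\big).$$
By (4) and (6), $1-\sigma_{\min}(M)^2\le C(\delta^2+\tau^2)$ with probability at least $1-e^{-n}$. The right side is at most $3/4$ when $C_0$ is large.

**Cases (ii) and (iii).** Put $W^*=V(N^{-1}\sum_{F_1}Q_k^q)V^T$. Splitting the middle factor into its positive and negative parts shows that $W^*\in\mathcal C$. We show below that, for any fixed small $\eta>0$ and large enough $C_0$,
$$\|\hat W-W^*\|_{\infty\to1}\le\eta n\quad\text{with probability at least }1-C/n.\tag{7}$$
On this event, the projection property and (F1) give
$$\|\tilde W-W^*\|^2\le\langle\hat W-W^*,\tilde W-W^*\rangle\le8K^3\eta.$$
Let $\tilde U$ contain the $d$ leading singular vectors of $\tilde W$. As $W^*$ has rank $d$,
$$\|(I-\tilde U\tilde U^T)W^*\|_{\rm op}\le2\|\tilde W-W^*\|.$$
With (4), this gives $\sigma_{\min}(V^T\tilde U)\ge3/4$ for small $\eta$. The conclusion persists if the projection is computed only to a small constant accuracy, which semidefinite programming does in polynomial time.

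At most $n/(16K)$ rows of $\tilde U$ are set to zero. The corresponding rows of $V$ form a matrix of norm at most $1/4$. Hence $U$ is admissible.

It remains to prove (7). The matrix $\mathbb E\hat W-W^*$ has diagonal entries $O(1/n)$ and other entries $O(1/n^2)$, so its $\infty\to1$ norm is at most $C\le\eta n/2$.

For $q=1$, apply (3) with $H_k=x(x')^T/n$, and take a union bound over the sign vectors $x,x'$. The probability that $\|\hat W-\mathbb E\hat W\|_{\infty\to1}>\eta n/2$ is at most $4^n\exp(-c\eta^2n/\tau^2)\le e^{-n}$.

For $q=2$, put $\nu=n\rho$ and $\Phi=N\nu^2\|\hat W-\mathbb E\hat W\|_{\infty\to1}$. For $T\subset[n]$ and $l\in T$, let $a_{kl}$ be column $l$ of $A^{(k)}$ with its coordinates in $T$ set to zero. Averaging over a uniformly random subset $T$ gives
$$\operatorname{off}\big((A^{(k)})^2\big)=8\,\mathbb E_T\sum_{l\in T}\operatorname{off}(a_{kl}a_{kl}^T).$$
For fixed $T$ the summands are independent over $(k,l)$. If $a_{kl}$ has $m$ ones, the entries of the summand add up to $m(m-1)$. The $j$th factorial moment of $m$ is at most $(K^2\nu)^j$, so $\mathbb E\,m^2(m-1)^2\le C(\nu^2+\nu^4)$. Jensen's inequality and (F5) give
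$$\mathbb E\Phi\le Cn\sqrt N(\nu+\nu^2).$$
Switching one edge changes $\Phi$ by at most twice the number of other edges at its endpoints. By (F4), $\operatorname{Var}\Phi\le CNn\nu(\nu+\nu^2)$. Since $\sqrt N\nu\ge C_0$, the variable $\Phi/(N\nu^2n)$ has mean at most $C(1/C_0+N^{-1/2})\le\eta/4$ and variance at most $C/n$. Chebyshev's inequality proves (7). ∎

#### Proof of Proposition 2

For $a=2,3$ put
$$H_a=N^{-1}\sum_{k\in F_a}Q_kMM^TQ_k,\qquad \bar Y_a=VH_aM.$$
The hypotheses give $cI\preceq H_a\preceq CI$. We first show that, for every fixed $B\in\mathbb R^{n\times d}$,
$$\mathbb E\|B^T(Y_a-\bar Y_a)\|^2\le C\delta^2\|B\|^2,\qquad\mathbb E\|Y_a\|^2\le C.\tag{8}$$
Expand
$$X_kUS_k=\bar X_kUU^T\bar X_kU+\bar X_kUU^TE_kU+E_kUU^T\bar X_kU+E_kUU^TE_kU,$$
and write $Y_a=T_1+T_2+T_3+T_4$ accordingly.

By (1), $\|T_1-\bar Y_a\|\le C\delta$. By (2), $\mathbb E\|U^TE_kU\|^2\le C\delta^2$, and so $\mathbb E\|T_2\|^2\le C\delta^2$.

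By (2) and independence of the layers, $\mathbb E\langle T_3,B\rangle^2\le C\delta^2\|B\|^2/N$ for every $B$. Consequently
$$\mathbb E\|B^TT_3\|^2\le C\delta^2\|B\|^2,\qquad\mathbb E\|T_3\|^2\le Cn\delta^2/N=C\tau^2\le C.$$
Thus $T_3$ need not be small, but it is small in each fixed direction.

For $T_4$, let $u_i^T$ be row $i$ of $U$. Row $i$ of $\mathbb E(E_kUU^TE_kU)$ is
$$\sum_j\operatorname{Var}\big((E_k)_{ij}\big)\,u_j^T(u_iu_j^T+u_ju_i^T),$$
which has norm at most $C\delta^2/\sqrt n$. Hence $\|\mathbb ET_4\|\le C\delta^2$. Next, $\mathbb E(E_k)_{ij}^4\le Cn^2\delta^6$. So (F3) and the bound on the rows of $U$ give
$$\mathbb E\|E_kU\|^4\le Cn^2\delta^4,\qquad\mathbb E\|U^TE_kU\|^4\le C\delta^4.$$
By Cauchy–Schwarz and independence, $\mathbb E\|T_4-\mathbb ET_4\|^2\le Cn\delta^4/N\le C\delta^2$. This proves (8).

The matrices $Y_2$ and $Y_3$ are independent, and
$$Y_2^TY_3-\bar Y_2^T\bar Y_3=(Y_2-\bar Y_2)^TY_3+\bar Y_2^T(Y_3-\bar Y_3).$$
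By (8), the triple $(Y_2^TU,\ Y_2^TY_3,\ U^TY_3)$ is therefore within $C\delta$, in root mean square, of
$$(M^TH_2M,\ M^TH_2H_3M,\ M^TH_3M).$$
At this second triple, the formula for $\tilde G$ gives exactly
$$(M^TH_2M)^{-1}M^TH_2H_3M(M^TH_3M)^{-1}=M^{-1}M^{-T}=G.$$
The two inverted matrices have singular values at least $c$. So the formula is $C$-Lipschitz on a neighbourhood of constant radius. Since $I\preceq G\preceq4I$, symmetrizing and clipping do not increase the error. Outside the neighbourhood, $\|\hat G-G\|\le C$. In either case $\|\hat G-G\|$ is at most $C$ times the error of the triple, and so $\mathbb E\|\hat G-G\|^2\le C\delta^2$.

Finally, $O^TO=G^{1/2}M^TMG^{1/2}=I$. The projection in Step 3 does not increase the distance to $O^TQ_kO$. Hence (1) and (F2) give
$$\|\xi_k\|\le C\big(\delta+\|U^TE_kU\|+\|\hat G-G\|\big).$$
The second-moment bound follows from (2). The bound on the maximum follows from (3), applied to each entry of $\pm U^TE_kU$, and a union bound. ∎

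#### Proof of Proposition 3

The error $\mathcal E$ is bounded by a constant, so we may assume that $\mathcal L$ is nonempty. Note that $\|\xi_k\|\le2K$. For part (b), write $\varepsilon=\sup g+\max\|\xi_k\|\in(0,3K]$.

**Lower bound on $d_\Lambda$.** To a point $z=\varphi(t)+\xi$ attach the vector $v=t+\varphi'(t)^T\xi$. Take two such points, indexed by 0 and 1, and put
$$a=t_1-t_0,\qquad e=\|z_1-z_0\|,\qquad\eta=\|\xi_0\|+\|\xi_1\|.$$
The array $\langle\partial_i\partial_j\varphi,\partial_l\varphi\rangle$ is symmetric in $i,j$. It is antisymmetric in $j,l$ because $\varphi'^T\varphi'=I$. It therefore vanishes. Since $\varphi'$ is Lipschitz, Taylor's formula with integral remainder gives $\varphi'(t_0)^T(\varphi(t_1)-\varphi(t_0))=a+O(\|a\|^3)$. Hence
$$v_1-v_0=\varphi'(t_0)^T(z_1-z_0)+(\varphi'(t_1)-\varphi'(t_0))^T\xi_1+O(\|a\|^3).$$
Using $\|a\|\le K(e+\eta)$ and $\eta\le4K$, we obtain
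$$\|v_1-v_0\|\le e+C(e^3+e\eta+\eta^2),\tag{9}$$
where $C$ does not depend on $\Lambda$.

Take an optimal chain from $\varphi(t)$ to $\varphi(u)$ that repeats no landmark. Its endpoints have $v=t$ and $v=u$.

For (a), use $e\eta+\eta^2\le e^3+C\eta^{3/2}$ and sum (9) along the chain. For large $\Lambda$,
$$\|t-u\|\le d_\Lambda(\varphi(t),\varphi(u))+C\sum_{k\in\mathcal L}\|\xi_k\|^{3/2}.$$

For (b), we may assume that the chain has Euclidean length at most $K$, since otherwise its cost exceeds $\|t-u\|$. Cut it into consecutive blocks, closing a block as soon as its length reaches $\varepsilon$. There are at most $K/\varepsilon+1$ blocks. A block of length $b$ whose last edge has length $e$ satisfies $b\le\varepsilon+e$. By (9), applied to the two ends of the block, $v$ changes across it by at most $b+C(e^3+b\varepsilon+\varepsilon^2)$. Summing gives $\|t-u\|\le d_\Lambda(\varphi(t),\varphi(u))+C\varepsilon$ for large $\Lambda$.

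**Upper bound on $d_\Lambda$.** Let $t=u_0,\dots,u_m=u$ be distinct points in order on the segment from $t$ to $u$. Let $\theta$ be its unit direction and let $a_j=\|u_j-u_{j-1}\|$. Consider a chain $x_j=\varphi(u_j)+\zeta_j$ with $\zeta_0=\zeta_m=0$. Put
$$\eta_j=\|\zeta_{j-1}\|+\|\zeta_j\|,\qquad w_j=\varphi'(u_j)\theta.$$
The chord $b_j=\varphi(u_j)-\varphi(u_{j-1})$ has length between $a_j/K$ and $a_j$. Its direction is within $Ca_j$ of both $w_{j-1}$ and $w_j$. The inequality $\|b+\zeta\|\le\|b\|+\langle b,\zeta\rangle/\|b\|+\|\zeta\|^2/(2\|b\|)$ gives
$$\|x_j-x_{j-1}\|\le a_j+\langle w_j,\zeta_j\rangle-\langle w_{j-1},\zeta_{j-1}\rangle+C(a_j\eta_j+\eta_j^2/a_j).$$
The inner products telescope. Both $a_j\eta_j$ and $\|x_j-x_{j-1}\|^3$ are at most $C(a_j^3+\eta_j^2/a_j)$. Therefore
$$d_\Lambda(\varphi(t),\varphi(u))\le\|t-u\|+C\sum_j(a_j^3+\eta_j^2/a_j).\tag{10}$$

For (a), let $t<u$, and use as interior points the landmarks $k\in\mathcal L_h$ with $t_k\in[t+h,u-h]$. If there are none, then $\eta_1=0$. Otherwise every $a_j\ge h$. In both cases $\sum\eta_j^2/a_j\le4h^{-1}\sum_{\mathcal L_h}\|\xi_k\|^2$.

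Gaps with $a_j\le8h$ contribute at most $Ch^2$ to $\sum a_j^3$. By maximality of $\mathcal L_h$, a longer gap contains an open interval of length $a_j-4h\ge a_j/2$ with no point $t_k$, $k\in\mathcal L$. The integral of $g^2$ over that interval is at least $a_j^3/96$. So (10) proves (a).

For (b), use a single edge if $\|t-u\|\le\sqrt\varepsilon$. Otherwise take equal gaps $a_j\in[\sqrt\varepsilon,2\sqrt\varepsilon]$. For each interior $u_j$, use the landmark whose regressor is nearest to $u_j$. Then $\|\zeta_j\|\le\varepsilon$, and the sum in (10) is at most $C\varepsilon$. ∎

#### From distances to predictions

**Lemma 1.** Let $\mathbb E_\epsilon$ denote expectation over the response errors only. Algorithm 2 always satisfies $\mathbb E_\epsilon|\tilde y_r-\hat y_r|\le C$. Suppose also that $|D_{ab}-\|t_a-t_b\||\le e_0+e_a+e_b$ for all $a\le s+1$ and $b\le s$, with nonnegative $e_0,\dots,e_{s+1}$. Then
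$$\mathbb E_\epsilon|\tilde y_r-\hat y_r|\le Ce_*,\qquad e_*=e_0+e_r+\Big(s^{-1}\sum_{a\le s}e_a^2\Big)^{1/2}.$$

**Proof.** Let $T$ have rows $(t_a-\bar t)^T$, $a\le s$. With exact distances, Step 5 returns $\Gamma=TT^T$ and $\gamma=T(t_r-\bar t)$. The nonzero eigenvalues of $\Gamma/s$ are at least $1/K$, so $\chi(\Gamma/s)$ is its pseudoinverse. Step 6 then returns
$$\bar y+(t_r-\bar t)^T(T^TT)^{-1}T^Ty=\hat y_r.$$
The true and estimated distances are bounded by $C$. Hence $\|\gamma\|,\|\hat\gamma\|\le C\sqrt s$, and
$$\|\hat\gamma-\gamma\|/\sqrt s+\|\hat\Gamma-\Gamma\|/s\le C\min(1,e_*).$$
The function $\chi$ is bounded and Lipschitz. By (F2),
$$|\tilde y_r-\hat y_r|\le C\min(1,e_*)\,\|y-\bar y\mathbf 1\|/\sqrt s,$$
and $\mathbb E_\epsilon\|y-\bar y\mathbf 1\|\le C\sqrt s$. ∎

#### Proof of Theorem 1

By Lemma 1 we may assume that the claimed rate is small. We may also discard any event whose probability is at most a constant times that rate.

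**Part (a).** By Proposition 1 we may assume that $U$ is admissible and that (4) holds. Given $U$, the map $\varphi=O^T\psi O$ is $2K$-regular, and Proposition 3 applies with constant $2K$. The cost of an edge is Lipschitz in its endpoints on the ball of radius $2K$. Hence
$$\big|D_{ab}-\|t_a-t_b\|\big|\le\mathcal E+C\|\xi_a\|+C\|\xi_b\|.$$
By Lemma 1 and Proposition 2, the risk given the design and $U$ is at most $C(\delta+\mathbb E\mathcal E)$, where the expectation is conditional in the same way.

For $p=1$, take $h=\sqrt\delta$. The set $\mathcal L_h$ is chosen from the regressors alone and has at most $C/h$ elements. So Proposition 3(a) bounds the conditional mean of $\mathcal E$ by
$$C\Big(\delta+\int_\Omega g^2+|\mathcal L|\,\delta^{3/2}\Big).\tag{11}$$
By (5) and $J=\min(N,\delta^{-1/2})$, this has expectation at most $C(\delta+N^{-2})$.

For $p\ge2$, Proposition 3(b), Proposition 2, (5) and Jensen's inequality give the bound
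$$C\Big(\Big(\frac{\log(2+J)}J\Big)^{1/p}+\delta\sqrt{\log(2+J)}+\delta^2\log(2+J)\Big).$$
With $J=\min(N,\delta^{-2p})$, this is at most a constant times the stated rate.

Apart from the pilot, the algorithm uses only linear algebra and shortest paths, which proves the claim on running time.

**Part (b).** Take $\Omega=[0,L]$. Now $Z_k$ estimates $\varphi(t_k)$, where $\varphi=M^T\psi M$. By (1) and (2), its conditional mean squared error is at most $C\delta^2$ for $k\in[s+1]\cup\mathcal L$. Since $U$ has orthonormal columns,
$$\|\varphi'\|^2+\|\Delta'\|^2=1,\qquad \|\varphi''\|\le K,\qquad\|\Delta''\|\le K.$$
We claim that $\mathcal I=\int_0^L\|\Delta'\|^2$ satisfies
$$\mathbb E\,\mathcal I\le C(\delta+\tau+N^{-2}).\tag{12}$$

Put $\lambda=\sqrt{\delta+\tau}$, which we may assume is at most $L$. Consider the dyadic subintervals of $[0,L]$ with lengths $u=2^{-j}L\ge\lambda$. Call such an interval $B$ *good* if each of its two outer thirds contains at least $Nu/(120K)$ of the points $t_k$, $k\in F_1$. By Assumption 3 and Chernoff's inequality, $B$ fails to be good with probability at most $Ce^{-cNu}$.

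In each outer third of a good $B$, choose the point $t_k$ with least $\|\Delta(t_k)\|$. The difference quotient of $\Delta$ between these two points is within $Ku$ of $\Delta'(t)$ for every $t\in B$. Thus
$$\|\Delta'(t)\|^2\le\frac C{Nu^3}\sum_{k\in F_1,\ t_k\in B}\|\Delta(t_k)\|^2+Cu^2,\qquad t\in B.$$
For each $t$, apply this to the shortest good interval containing $t$, and call its length $u(t)$. If there is none, put $u(t)=2L$ and use $\|\Delta'\|\le1$. Integrating, and summing the geometric series over the dyadic lengths, gives
$$\mathcal I\le\frac C{N\lambda^2}\sum_{k\in F_1}\|\Delta(t_k)\|^2+C\int_0^Lu(t)^2\,dt.$$
If $u(t)=u\ge2\lambda$, the dyadic interval of length $u/2$ containing $t$ is not good. Therefore
$$\mathbb E\,u(t)^2\le4\lambda^2+C\sum_{u\text{ dyadic}}u^2e^{-cNu}\le C(\lambda^2+N^{-2}).$$
Together with Proposition 1(a), this proves (12).

By Markov's inequality we may assume that $\mathcal I$ is below a small constant. Since $\Delta'$ is $K$-Lipschitz and $L\ge2/K$, this forces $\sup\|\Delta'\|\le1/(2K)$. Then $\|\varphi'\|^2\ge3/4$, and
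$$\|\varphi(t)-\varphi(u)\|\ge\|\psi(t)-\psi(u)\|-\|\Delta(t)-\Delta(u)\|\ge|t-u|/(2K).$$
So $\varphi$, reparametrized by arc length, is $2K$-regular. Because $0\le1-\|\varphi'\|\le\|\Delta'\|^2$, its arc length between $t$ and $u$ differs from $|t-u|$ by at most $\mathcal I$. The reparametrization does not increase $\int g^2$, and it is fixed once we condition on $U$.

The argument of part (a), including (11), now applies with $e_0=\mathcal E+\mathcal I$ in Lemma 1. With (12), this proves part (b). ∎

#### Proof of Remark 1

As before, assume that $\delta$ is small and $N$ is large. By regularity, $\|\psi\|\ge1/(2K^2)$ within distance $1/(2K^2)$ of some point of $\Omega$. With probability at least $1-Ce^{-cN}$, at least $cN$ regressors from $F_0$ lie in this region.

The edge probabilities $P_{ij}$ of any network lie in $[0,K^2\rho]$. For the networks just found, this gives
$$\sum_{i\ne j}P_{ij}\ge\frac{\sum_{i\ne j}P_{ij}^2}{K^2\rho}\ge\frac{\rho\,(n^2\|Q_k\|^2-nK^4)}{K^2}\ge cn^2\rho.$$
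By Chernoff's inequality, $\kappa=\rho/\hat\rho$ lies in $[c,C]$ with probability at least $1-Ce^{-cN}$.

Condition on the regressors, the folds and the networks in $F_0$. The remaining networks follow the model with sparsity $\hat\rho$, regressors $\kappa t_k$ and map $t\mapsto\kappa\psi(t/\kappa)$. This rescaling changes $K$ by a bounded factor and leaves $\hat y_r$ unchanged. So all the conditional bounds above apply.

The distribution of the design entered only through (4), (5) and the good intervals. The statements about (4) and the good intervals can be made in the original scale, where they do not involve $\hat\rho$. For (5), select the landmarks by thresholding independent uniform variables. Then $\mathcal L$ lies between the sets obtained with $cJ$ and with $\min(N,CJ)$, so (5) holds on the event $\kappa\in[c,C]$ by monotonicity. ∎

#### Proof of Theorem 2

The upper bounds follow from Theorem 1 and Lemma 1. The lower bounds use a two-point comparison. One of them hides bumps between the design points, as in [18]. Two others hide bumps in an undetectable community direction, by a second-moment calculation of the kind used in [6, 11].

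**The models.** Group the nodes into $m=\lfloor n/2\rfloor$ pairs, with possibly one node left over. For $\omega\in\{\pm1\}^m$, let $z$ take the values $\omega_l$ and $-\omega_l$ on pair $l$, and the value 0 on a leftover node.

Partition the nodes into $d-1$ blocks of size at least $n/(3d)$ without splitting a pair. Let the first $d-1$ columns of $V$ be a fixed orthonormal basis for the span of the block indicators, starting with $\mathbf 1/\sqrt n$. Let the last column be $z/\sqrt{2m}$. The columns are orthonormal, and Assumption 1 holds.

Let $f$ be a smooth function on $[1/4,1/2]$ with $|f|\le1/24$ and $|f'|,|f''|\le1$. Let $\psi$ be the arc-length parametrization of
$$x\mapsto\operatorname{diag}\Big(x,\tfrac1{48d},\dots,\tfrac1{48d},f(x)\Big),\qquad t(x)=\int_{1/4}^x\sqrt{1+f'^2}.$$
All edge probabilities lie in $[\rho/8,5\rho/8]$.

Place $\lfloor s/2\rfloor$ labeled networks at $x=1/4$ and the others at $x=5/16$. Place the auxiliary networks at $x_k=1/4+k/(4N)$, $k\in[N]$. Unless stated otherwise, place the target at $x=1/2$. Take $\alpha=0$ and $\beta=\sigma_\epsilon=1$. These models lie in $\mathcal P$ when $K$ is large.

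Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. For a small absolute constant $\kappa$ and $0<h\le1/16$, put
$$f_0(x)=\kappa\,\vartheta(16x-5),\qquad w_h(x)=\kappa h^2\sum_{j=0}^{\lfloor1/(16h)\rfloor-1}\vartheta\Big(\frac{x-3/8}h-j\Big).$$
Their supports lie in $(5/16,3/8)$ and $(3/8,7/16)$ respectively. We use $f\in\{0,\ w_h,\ f_0,\ f_0+w_h\}$. The last two choices give models in $\mathcal P^+$, since $f_0=\kappa$ at no fewer than $N/16$ grid points. Adding $w_h$ leaves the labeled regressors unchanged, and increases $t_r$ by at least $\frac13\int w_h'^2\ge ch^2$.

**Two-point comparison.** Consider two such models, or two mixtures over $\omega$. Suppose that their values of $t_r$ differ by $a>0$, and that their network laws are within $1/2$ in total variation. The responses have the same law under both and are independent of the networks. Given the responses, the two values of $\hat y_r$ differ by $a|\hat\beta|$, where $\hat\beta$ is the least squares slope. The two conditional risks of any predictor therefore add up to at least $a|\hat\beta|/2$. Since $\mathbb E|\hat\beta|\ge1$, the minimax risk is at least $a/4$.

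**The term $\delta$.** Fix $\omega$ and $f=f_0$. Move the target from $1/2$ to $1/2-a$, where $a=c\min(1,\delta)$. Only the target network changes, and the Kullback–Leibler divergence is at most $Cn^2\rho a^2$. For small $c$, Pinsker's inequality gives
$$\mathcal R(\mathcal P)\ge\mathcal R(\mathcal P^+)\ge c\min(1,\delta).$$
Both models have the same $V$ and $\psi$.

**The term $N^{-2}$.** Fix $\omega$, and compare $f_0$ with $f_0+w_h$ for $h=1/(16N)$. Each $(x_k-3/8)/h$ is an integer, so $w_h$ vanishes at every observed point. The network laws coincide, and hence $\mathcal R(\mathcal P)\ge\mathcal R(\mathcal P^+)\ge cN^{-2}$.

**An undetectable direction.** Let $\mathbb P_f$ be the law of the networks when $\omega$ is uniformly random. Let $\mathbb P_0$ be the law for $f=0$, which does not depend on $\omega$, and let $p_{kij}$ be its edge probabilities. The two laws differ only on the auxiliary networks. With $z'$ an independent copy of $z$,
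$$\mathbb E_0\Big(\frac{d\mathbb P_f}{d\mathbb P_0}\Big)^2=\mathbb E_{z,z'}\prod_{k,\ i<j}\Big(1+\frac{(n\rho f(x_k)/2m)^2}{p_{kij}(1-p_{kij})}\,z_iz_jz_i'z_j'\Big)\le\mathbb E\exp\Big(\sum_{i<j}b_{ij}z_iz_i'z_jz_j'\Big),$$
where $0\le b_{ij}\le b:=CN\rho\|f\|_\infty^2$.

On pair $l$ we have $z_iz_i'=\omega_l\omega_l'$, and these are independent uniform signs. Every monomial in them has nonnegative mean. So the last expectation does not decrease if each $b_{ij}$ is replaced by $b$. For $4bm<1$ it is therefore at most
$$\mathbb E\exp\Big(2b\Big(\sum_l\omega_l\omega_l'\Big)^2\Big)\le(1-4bm)^{-1/2}.$$
It follows that, for a small enough constant $c_0$,
$$Nn\rho\,\|f\|_\infty^2\le c_0\quad\Longrightarrow\quad\operatorname{TV}(\mathbb P_f,\mathbb P_0)\le1/4.\tag{13}$$

**The term $\tau$.** Compare $f=0$ with $f=w_h$, where $h^2=c\min(1,\tau)$. For small $c$, (13) applies. Hence $\mathcal R(\mathcal P)\ge c\min(1,\tau)$.

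**The threshold.** Let $Nn\rho\le c_0$. Then (13) applies to both $f_0$ and $f_0+w_{1/16}$, so their mixtures are within $1/2$ in total variation. Both mixtures are supported on $\mathcal P^+$, and their values of $t_r$ differ by a constant. Hence $\mathcal R(\mathcal P^+)\ge c$. ∎
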